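# Strain Stability of Equivariant Convolutional Kernel Networks: Sharp Bounds in Depth and Patch Size

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far the deformation stability bound for roto-translation equivariant convolutional kernel networks (CKNs) can be improved. The known bound uses the largest value of the displacement gradient. We replace it by the strain, the distance from the Jacobian to the rotation group, which can be arbitrarily smaller. For depth $N$ and patch size $\kappa$, the optimal constant has order $\kappa\min(N,\kappa^2)$, with a lower bound given by a logarithmic spiral. Linear growth in depth is thus unavoidable up to depth $\kappa^2$, and stops there. We also show that the supremum over the image can be replaced by a local $L^q$ mean, uniformly in depth, for $q\ge C\kappa^2$ but not for $q\le c\kappa^2$.

## 1. Introduction

Convolutional networks combine local measurements with pooling at increasing scales. A standard way to assess this design, due to Mallat (2012), is to ask how far the representation moves when a signal $x$ is replaced by $L_\tau x(u)=x(u-\tau(u))$.

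Two constructions meet in this question. Group equivariant networks (Cohen & Welling, 2016) build rotations and other symmetries into each layer. CKNs (Mairal, 2016) map patches into reproducing kernel Hilbert spaces (RKHSs), so that one estimate on the representation covers a whole class of predictors. Extending Bietti & Mairal (2019), Roy Chowdhury (2024, Theorem 3.2) gives for equivariant CKNs the bound

$$\|\Phi_N(L_\tau x)-\Phi_Nx\|\le\Big(C_1(1+N)\|\nabla\tau\|_\infty+\frac{C_2}{\sigma_N}\|\tau\|_\infty\Big)\|x\|,\tag{1}$$

where $\sigma_N$ is the last pooling scale. That analysis takes the deformation to leave the rotation coordinate unchanged. As a result, (1) charges as much for turning a region as for stretching it.

In this paper we ask whether one can pay for stretching alone. The difficulty is that a map of strain $\varepsilon$ can turn by about $\varepsilon$ at every dyadic scale, while a deep network compares orientations across many scales.

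**Contributions.**

- We prove stability in terms of strain, with constant $C\kappa\min(N,\kappa^2)$ (Theorem 3.2). After pooling over rotations, no bound on the displacement or on the amount of turning is needed (Theorem 3.3).
- We construct networks attaining this order for all sufficiently large $N$ and $\kappa$ (Theorem 4.2).
- We show that the critical integrability exponent for depth-uniform stability has order $\kappa^2$ (Theorems 3.2 and 4.3).

### 1.1. Related works

The closest results are (1) and Theorem 7 of Bietti & Mairal (2019), where $C_1$ grows like $\kappa^{d+1}$. Both papers consider a final pooling over rotations. Gao et al. (2022) allow one global roto-scale-translation followed by a deformation with small $\|\nabla\tau\|_\infty$, again with a factor linear in depth. Nicola & Trapasso (2023) find the Hölder threshold for deformations in wavelet scattering. Chung (2026) obtains bounds uniform in the number of scales for a one-dimensional scattering model. These bounds all involve the full displacement gradient.

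John (1961) discovered that small strain controls the gradient in mean oscillation, but not uniformly. The logarithmic spiral is the classical example. We use the rigidity theorem of Friesecke et al. (2002).

Several other steps adapt classical ideas: commutators between transport and smoothing (DiPerna & Lions, 1989), square functions for affine approximation (Dorronsoro, 1985), the exponential moment lemma of Khasminskii (1959), and Lipschitz truncation (Acerbi & Fusco, 1984). Our main new tool is a weighted inequality for back-propagated signals, Proposition B.2.

## 2. Roto-Translation Equivariant Convolutional Kernel Networks

Let $d\ge2$, $N\ge1$, $\kappa\ge1$, and put

$$\sigma_k=2^k\sigma_0,\qquad r_k=\kappa\sigma_{k-1},\qquad n=\min(N,\kappa^2).$$

The letters $c,C$ denote positive constants depending only on $d$. Hilbert spaces are real and separable. A signal $x\in L^2(\mathbb R^d,\mathcal H_0)$ is lifted to $\mathbb R^d\rtimes SO(d)$ by $x(u,R)=x(u)$, and $dR$ is normalized Haar measure.

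**Patch extraction operator.** Let $\nu_k$ be a mean-zero probability measure on $\{|v|\le r_k\}$, such as the uniform measure on a centered patch. Set
$$P_kf(u,R)=(f(u+Rv,R))_v\in L^2(\nu_k,\mathcal H_{k-1}).$$
As in the setting of (1), patches extend along translations.

**Kernel mapping operator.** The operator $M_k$ applies pointwise a non-expansive map $\varphi_k:L^2(\nu_k,\mathcal H_{k-1})\to\mathcal H_k$ with $\varphi_k(0)=0$. This includes the feature maps of the kernels
$$\|z\|\|z'\|\,\mathsf k\Big(\frac{\langle z,z'\rangle}{\|z\|\|z'\|}\Big)$$
admitted by Roy Chowdhury (2024), where $\mathsf k$ has non-negative Maclaurin coefficients, $\mathsf k(1)=1$ and $\mathsf k'(1)\le1$. The *linear kernel* is $\mathsf k(t)=t$. The *norm kernel* is $\mathsf k\equiv1$, for which $\varphi(z)=\|z\|$.

**Pooling operator.** The operator $A_k$ convolves in $u$ with the Gaussian of covariance $\sigma_k^2I$. The representation and its globally pooled version are given by

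$$f_0=x,\quad f_k=M_kP_kA_{k-1}f_{k-1},\quad \Phi_Nx=A_Nf_N,\quad \Psi_Nx(u)=\int\Phi_Nx(u,R)\,dR.$$

For a rigid motion $g(u)=Qu+a$, induction gives $\Phi_N(x\circ g)(u,R)=\Phi_Nx(g(u),QR)$. Hence

$$\Psi_N(x\circ g)=(\Psi_Nx)\circ g.\tag{2}$$

### 2.1. Examples of deformations with small strain

For a Lipschitz map $\phi$, define, using the operator norm,
$$\operatorname{str}\phi(u)=\operatorname{dist}(\nabla\phi(u),SO(d)),\qquad \varepsilon(\phi)=\|\operatorname{str}\phi\|_\infty.$$
Clearly $\varepsilon(\mathrm{id}-\tau)\le\|\nabla\tau\|_\infty$.

Let $Q_t$ be the rotation by angle $t$ in the first two coordinates. The *twist* $\phi(u)=Q_{t(|u|)}u$ satisfies

$$\operatorname{str}\phi(u)\le|\nabla\phi(u)-Q_{t(|u|)}|\le|u|\,|t'(|u|)|.\tag{3}$$

The logarithmic spiral $t(r)=\varepsilon\log r$ has strain at most $\varepsilon$. Yet no fixed rotation approximates its gradient uniformly to better than $1-\varepsilon$. For small $\varepsilon$, it is therefore outside the scope of (1), even after composition with a rigid motion.

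## 3. Stability Analysis under Small Strain

For fixed $R$, the map $x\mapsto\Phi_Nx(\cdot,R)$ is an ordinary CKN with rotated patches. Our estimates are uniform in $R$, so we absorb $R$ into $\nu_k$. We treat the last pooling as layer $L=N+1$, with a one-point patch and $\varphi_L=\mathrm{id}$. Thus $f_L=\Phi_Nx$.

Write $m_kg(u)$ for the mean of $g$ over $B(u,r_k)$. Write $\|g\|_*$ for the BMO seminorm, the supremum over balls of the mean deviation of $g$ from its mean. Finally, let
$$[g]_q=\sup_u\big(m_L|g|^q(u)\big)^{1/q}.$$

Let $\|\nabla\tau\|_\infty\le1/2$. By density we may take $x$ Lipschitz and compactly supported. For $0\le s\le1$, set
$$\phi_s=\mathrm{id}-s\tau,\qquad x^s=x\circ\phi_1\circ\phi_s^{-1},\qquad X=\tau\circ\phi_s^{-1}.$$
The path $x^s$ runs from $L_\tau x$ to $x$. Its feature maps $f_k(s,u)$ are jointly Lipschitz, hence differentiable almost everywhere. They and their first derivatives decay faster than any exponential in $u$.

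Put $\delta_k=(\partial_s-X\cdot\nabla)f_k$. Then $\delta_0=0$ and

$$(\Phi_Nx)\circ\phi_1-\Phi_N(x\circ\phi_1)=\int_0^1\delta_L(s,\phi_s(\cdot))\,ds.\tag{4}$$

Since $\nabla X=[\nabla\tau(I-s\nabla\tau)^{-1}]\circ\phi_s^{-1}$, we also have

$$\|\nabla X\|_*\le C\|\nabla\tau\|_*,\qquad[\nabla X]_q\le C[\nabla\tau]_q.\tag{5}$$

**Lemma 3.1.** *There is $c_*\in(0,1/d]$, depending only on $d$, such that the following holds for almost every $s$, with $\theta=c_*/n$ and $\ell=r_L/\theta$.*

*(a) If $\varepsilon>0$, $\|\nabla X\|_*\le\varepsilon$, and $\omega$ is either $1$ or $e^{-|u|/\ell}$, then*
$$\int\omega\exp\Big(-\frac{m_L|\nabla X|}{n\varepsilon}\Big)|\delta_L|^2\le C(\kappa n\varepsilon)^2\int\omega|x^s|^2.$$

*(b) If $C\kappa^2\le q<\infty$, then $\|\delta_L\|\le C\kappa^2[\nabla X]_q\|x^s\|$.*

The proof is in Appendices B and C. It shows that a back-propagated signal cannot concentrate on the small sets where much rotation has accumulated.

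**Theorem 3.2 (Stability bounds).** *Let $\phi=\mathrm{id}-\tau$, with $\tau$ bounded and $\|\nabla\tau\|_\infty\le1/2$. Then*

$$\|\Phi_N(L_\tau x)-\Phi_Nx\|\le C\Big(\kappa\min(N,\kappa^2)\,\varepsilon(\phi)+\frac{\|\tau\|_\infty}{\sigma_N}\Big)\|x\|.\tag{6}$$

*Moreover, for $C\kappa^2\le q<\infty$,*

$$\|\Phi_N(L_\tau x)-\Phi_Nx\|\le C\Big(\kappa^2[\nabla\tau]_q+\frac{\|\tau\|_\infty}{\sigma_N}\Big)\|x\|.\tag{7}$$

*In (7) one may replace $\nabla\tau$ by $\operatorname{str}\phi$, with a constant depending on $d,q,\kappa$ but not on $N$.*

*Proof.* The left side is at most $\int_0^1\|\partial_sf_L\|\,ds$. Since $\|\nabla A_N\|\le1/\sigma_N$,
$$\|\partial_sf_L\|\le\|\delta_L\|+C\|\tau\|_\infty\|x\|/\sigma_N.$$
Thus (7) follows from Lemma 3.1(b) and (5).

Geometric rigidity (Appendix A) and (5) give $\|\nabla X\|_*\le C\varepsilon(\phi)$. The divergence theorem gives $|m_L\nabla X|\le C\|\tau\|_\infty/r_L$. Apply Lemma 3.1(a) with $\omega=1$ and
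$$\varepsilon=C\varepsilon(\phi)+\|\tau\|_\infty/(nr_L).$$
The exponential factor is then bounded below, and (6) follows.

For the last assertion, $L^q$ rigidity and the divergence theorem give $[\nabla\tau]_q\le C_{d,q}[\operatorname{str}\phi]_q+C\|\tau\|_\infty/r_L$. ∎

Global pooling allows us to use (2) with a different rigid motion in each region of the image. This removes all restrictions on $\tau$ other than small strain.

**Theorem 3.3 (Global pooling).** *For every bi-Lipschitz homeomorphism $\phi$ of $\mathbb R^d$ with $\varepsilon(\phi)\le1/2$,*

$$\|\Psi_N(x\circ\phi)-(\Psi_Nx)\circ\phi\|\le C\kappa\min(N,\kappa^2)\,\varepsilon(\phi)\|x\|.\tag{8}$$

The proof is in Appendix D.

**Remark 3.4.** Strain is the smallest scale-invariant quantity that can appear in (8), up to constants. With linear kernels and one-point patches, $\Psi_N$ is a Gaussian blur. Rescale $\phi$ around a point with derivative $S$, while letting $\sigma_0\to0$. The composition operators converge strongly to composition with $S$. The limiting defect is the Fourier multiplier $e^{-|S^\top\xi|^2/2}-e^{-|\xi|^2/2}$ followed by that composition, and has norm at least $c\operatorname{dist}(S,SO(d))$. So for every $\phi$ in Theorem 3.3, the supremum of the defect over $\sigma_0$ and unit signals is at least $c\,\varepsilon(\phi)$.

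## 4. Lower Bounds for Equivariant CKNs

Call layer $k$ a *spreading layer* if it uses the norm kernel and $\nu_k$ is uniform on $[-r_k/\sqrt d,r_k/\sqrt d]^d$. Write $x_k=A_kf_k$. We first show that about $\kappa^2$ such layers can carry energy to coarse scales with little loss.

**Lemma 4.1.** *Suppose layers $j+1,\dots,j+J$ are spreading, and let $\lambda=\nu_{j+1}*\dots*\nu_{j+J}$. For each orientation,*
$$\big\|x_{j+J}-(\lambda*|x_j|^2)^{1/2}\big\|\le C\big(\kappa^{-1/2}+J\kappa^{-2}\big)\|x_j\|.$$

*Proof.* Normalize $\|x_j\|=1$ and put $g_k=(\nu_k*\dots*\nu_{j+1}*|x_j|^2)^{1/2}$. The map $f\mapsto(\nu_k*|f|^2)^{1/2}$ is non-expansive and sends $g_{k-1}$ to $g_k$. Hence the left side is at most $\sum_{k=j+1}^{j+J}\|A_kg_k-g_k\|$.

Translating the cube by $w$ changes its density by at most $C|w|/r_k$ in $L^1$. Therefore
$$\|g_k(\cdot+w)-g_k\|^2\le\|g_k^2(\cdot+w)-g_k^2\|_1\le C|w|/r_k.$$
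This bounds each of the first four terms by $C\kappa^{-1/2}$.

For the other terms, $g_k^2=S*\rho$, where $\rho$ is a probability density and $S=\nu_k*\dots*\nu_{k-4}$. Up to rotation and scaling, $S$ is a fixed tensor product of $C^3$ splines. Each factor is positive inside its support and vanishes to order exactly four at the endpoints. Consequently,
$$\int\Big(\frac{|\Delta S|^2}{S}+\frac{|\nabla S|^4}{S^3}\Big)\le Cr_k^{-4}.$$
By Hölder's inequality, convolution with $\rho$ increases neither integral. Apply the identity
$$\Delta\sqrt P=\frac{\Delta P}{2\sqrt P}-\frac{|\nabla P|^2}{4P^{3/2}}$$
to $P=g_k^2+t$ and let $t\downarrow0$. This gives $\|\Delta g_k\|\le Cr_k^{-2}$, so $\|A_kg_k-g_k\|\le\frac12\sigma_k^2\|\Delta g_k\|\le C\kappa^{-2}$. ∎

**Theorem 4.2 (Sharpness in depth and patch size).** *For all $N,\kappa\ge C$ there are an equivariant CKN, a nonzero signal $x$, and a smooth twist $\phi=\mathrm{id}-\tau$ such that*
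$$\|\nabla\tau\|_\infty\le\frac12,\qquad\varepsilon(\phi)\le\frac{C}{\kappa n},\qquad\frac{\|\tau\|_\infty}{\sigma_N}\le C2^{-cn},$$
*while the left sides of (6) and (8) are both at least $c\|x\|$. Thus the order $\kappa\min(N,\kappa^2)$ is optimal in both inequalities.*

*Proof.* We take two parallel wave packets and turn one of them by a spiral. The network detects their relative angle, which survives averaging over $R$.

*The network.* Let $J=\lfloor c_1n\rfloor$, with $c_1\le1/2$ chosen below, and let $j=N-J$. Layers before $j$ have linear kernels and one-point patches. Layer $j$ has the norm kernel and the two-point patch $\{\pm r_je_1\}$. The last $J$ layers are spreading. Choose units so that $\sigma_{j-1}=1$. Then $r_j=\kappa$, $r_N=\kappa2^J$ and $\sigma_N=2^{J+1}$.

*The signal and deformation.* Put $W=\kappa2^{J/4}$ and $W'=\kappa2^{J/2}$. Fix a smooth radial $\chi\ge0$ of norm one, supported in the unit ball. Set
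$$\chi_W=W^{-d/2}\chi(\cdot/W),\qquad y(u)=\chi_W(u)\cos u_1,\qquad x=y+y(\cdot-2W'e_1).$$

Choose a smooth non-increasing twist angle with $t=1/\kappa$ on $[0,W]$, $t=0$ on $[W',\infty)$, and $r|t'(r)|\le C/(\kappa J)$. By (3),
$$\varepsilon(\phi)\le C/(\kappa J),\qquad\|\nabla\tau\|_\infty\le C/\kappa,\qquad\|\tau\|_\infty\le2^{J/2}.$$
With $Q=Q_{1/\kappa}$, we have $x\circ\phi=y\circ Q+y(\cdot-2W'e_1)$.

*Layer $j$.* The initial poolings multiply a unit-frequency plane wave by a number $h\in[e^{-2/3},e^{-1/2}]$. At orientation $R$, the patch norm sends $\cos u_1$ to
$$p_t(u_1)=\Big(\frac{1+\cos2t\cos2u_1}{2}\Big)^{1/2},\qquad t=\kappa R_{11}.$$
For the rotated wave the parameter is $t=\kappa(QR)_{11}$.

Let $a(t)$ be the root mean square of $A_jp_t$ over a period. It is positive, continuous and periodic. It is at most $1/\sqrt2$, with equality exactly when $\cos2t=0$, so it is nonconstant. Write $a_R=a(\kappa R_{11})$.

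We have $\|\chi_W(\cdot+v)-\chi_W\|\le C|v|/W$. Hence the envelopes commute with these poolings and with the patch norm, up to an $L^2$ error $C\kappa/W$. Up to this error, $x_j(\cdot,R)$ is a sum of two disjointly supported packets inside $B(0,3W')$. Integration by parts shows that each has norm $ha_R+O(1/W)$. For the deformed input, one of these norms becomes $ha_{QR}+O(1/W)$.

*The output.* If $z$ is supported in $B(0,3W')$, then
$$\big\|(\lambda*|z|^2)^{1/2}-\|z\|\sqrt\lambda\big\|^2\le\big\|\lambda*|z|^2-\|z\|^2\lambda\big\|_1\le C\frac{W'}{r_N}\|z\|^2.$$
Combining this with Lemma 4.1, and now displaying the rotation of the patches, we obtain

$$\begin{aligned}\Phi_Nx(u,R)&=h\sqrt2\,a_R\,\sqrt{\lambda(R^{-1}u)}+O(\vartheta),\\ \Phi_N(x\circ\phi)(u,R)&=h\sqrt{a_R^2+a_{QR}^2}\,\sqrt{\lambda(R^{-1}u)}+O(\vartheta).\end{aligned}$$

The errors are in $L^2(du)$, uniformly in $R$, and $\vartheta=2^{-J/4}+\kappa^{-1/2}+c_1$.

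Test both expressions against the $L^2$-normalized indicator of $B(0,2r_N)$. This ball contains the support of $\lambda$, and $\lambda\le Cr_N^{-d}$. The pairing with $\sqrt{\lambda(R^{-1}\cdot)}$ is therefore at least $c$, and it does not depend on $R$. By invariance of Haar measure,

$$\begin{aligned}\int\Big(\sqrt{a_R^2+a_{QR}^2}-\sqrt2a_R\Big)dR&=\int\Big(\sqrt{a_R^2+a_{QR}^2}-\frac{a_R+a_{QR}}{\sqrt2}\Big)dR\\&\ge\frac14\int(a_R-a_{QR})^2\,dR.\end{aligned}$$

Now $\kappa(QR)_{11}=\kappa R_{11}-R_{21}+O(1/\kappa)$, and $R_{11}$ has a density. By trigonometric approximation and the Riemann–Lebesgue lemma, the last integral converges, as $\kappa\to\infty$, to
$$\int\frac1\pi\int_0^\pi\big(a(t)-a(t-R_{21})\big)^2\,dt\,dR.$$
This is positive, because the periods of $a$ form a discrete set and $R_{21}$ has a density.

We conclude that $\|\Psi_N(x\circ\phi)-\Psi_Nx\|\ge c-C\vartheta$. Choose $c_1$ small, and then $N,\kappa$ large. Since $\|x\|\le2$ and averaging over $R$ is a contraction, the claim for (6) follows. The claim for (8) follows from
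$$\|(\Psi_Nx)\circ\phi-\Psi_Nx\|\le C\|\tau\|_\infty\|\nabla\Psi_Nx\|\le C2^{-J/2}.\qquad∎$$

**Theorem 4.3 (Sharpness of the exponent).** *Let $\kappa\ge C$ and $1\le q\le c\kappa^2$, and let every layer be spreading. There are a fixed signal $x$ and a fixed smooth compactly supported $\tau$, with $\|\nabla\tau\|_\infty\le1/2$, for which*
$$\frac{\|\Phi_N(L_\tau x)-\Phi_Nx\|}{[\nabla\tau]_q+\|\tau\|_\infty/\sigma_N}$$
*grows exponentially with $N$.*

*Proof.* Take $\sigma_0=1$, $x=\mathbf 1_{B(0,3/4)}$, and $\tau(u)=u/4$ on the unit ball. Then $L_\tau x=\mathbf 1_{B(0,1)}$. We have
$$A_0\mathbf 1_{B(0,r)}(u)=(2\pi)^{-d/2}e^{-|u|^2/2}\int_{|y|<r}e^{-|y|^2/2}\cosh(u\cdot y)\,dy.$$
A change of variables gives $A_0L_\tau x\ge(4/3)^de^{-7/32}A_0x\ge\frac43A_0x$. Spreading layers are monotone and homogeneous on non-negative functions, so $\Phi_N(L_\tau x)\ge\frac43\Phi_Nx$.

Let $J=\lfloor c_1\kappa^2\rfloor\ge2$, with $c_1$ small. By Lemma 4.1, any block of at most $J$ layers retains half the norm. The numerator is thus at least $c2^{-N/J}$. The denominator is at most $C(2^{-Nd/q}+2^{-N})$. The claim follows whenever $q<dJ$. ∎

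**Remark 4.4.** In Theorem 4.2, the patch points may be replaced by sufficiently small balls, by continuity of translation in $L^2$. The norm kernel may be replaced by $\mathsf k(t)=1-\gamma+\gamma e^{(t-1)/\gamma}$, with $\gamma$ small depending on $N$. Indeed, its feature map is within $\sqrt{2\gamma}\|z\|$ of $(\|z\|,0)$. This kernel has positive Maclaurin coefficients and $\mathsf k'(1)=1$, as required by Bietti & Mairal (2019).

## 5. Equivariant Predictors in RKHSs

Let $\mathcal F$ be the RKHS of the kernel $\langle\Psi_Nx,\Psi_Nx'\rangle$. Then
$$\sup_{\|F\|_{\mathcal F}\le1}|F(L_\tau x)-F(x)|=\|\Psi_N(L_\tau x)-\Psi_Nx\|.$$
Every unit-norm predictor therefore obeys the bound in (6). Conversely, Theorem 4.2 gives a unit-norm predictor whose value changes by $c\|x\|$ under a strain of order $1/(\kappa n)$. That predictor is exactly invariant under rotations about the origin, since the test function in the proof is radial.

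## 6. Conclusion and Future Work Directions

Roto-translation equivariant CKNs are stable to strain, with optimal constant of order $\kappa\min(N,\kappa^2)$. The number $\kappa^2$ also gives the order of the critical integrability exponent. In both results it arises as the number of layers through which a localized signal can retain its energy.

Our lower bounds concern the worst architecture of a given depth and patch size. We have not determined the constant for a prescribed kernel, such as the exponential kernel on round patches. Spherical CKNs, and layers that mix orientations, are also not covered.

## A. Mathematical Tools

**Geometric rigidity** (Friesecke et al., 2002; Conti & Schweizer, 2006, for $q\ne2$). Let $1<q<\infty$. For every ball $B$ and Lipschitz $\phi$, there is $Q\in SO(d)$ with
$$\|\nabla\phi-Q\|_{L^q(B)}\le C_{d,q}\|\operatorname{str}\phi\|_{L^q(B)}.$$
In particular, $\|\nabla\phi\|_*\le C\varepsilon(\phi)$.

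**John–Nirenberg inequality** (1961). If $g_B$ is the mean of $g$ on a ball $B$, then
$$|\{y\in B:|g(y)-g_B|>t\}|\le C|B|e^{-ct/\|g\|_*}.$$
Means over nested balls of radii $r\le r'$ differ by at most $C(1+\log(r'/r))\|g\|_*$.

**Maximal functions.** The uncentered maximal operator $\mathcal M$ over cubes has weak type $(1,1)$. For bounded nonzero $g$, we have $\|\mathcal Mg\|_*\le C\|g\|_*$ (Bennett et al., 1981) and $\|\log\mathcal Mg\|_*\le C$ (Coifman & Rochberg, 1980).

**Gaussian Bessel inequality.** For Gaussian pooling $A$ at scale $\sigma$ and Hilbert-valued $f$,

$$|Af|^2+\sigma^2|\nabla Af|^2\le A|f|^2.\tag{9}$$

Here $|\nabla f|^2=\sum_i|\partial_if|^2$. This is Bessel's inequality for the orthonormal functions $1,w_1/\sigma,\dots,w_d/\sigma$ of the Gaussian variable $w$.

## B. Weighted Estimates for Back-Propagated Signals

Let $Y_k=v+w$, where $v\sim\nu_k$ and $w\sim\mathcal N(0,\sigma_{k-1}^2I)$ are independent. Suppose square-integrable functions $\delta_k(u)$ and $e_k(u,v)$ satisfy

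$$|\delta_k(u)|^2\le\mathbb E_v|p_k(u,v)|^2,\qquad p_k(u,v)=\mathbb E_w\delta_{k-1}(u+Y_k)+e_k(u,v).\tag{10}$$

Given $\zeta_L$, define downwards in $k$
$$\eta_k(u,v)=\frac{\langle\zeta_k(u),\delta_k(u)\rangle}{\mathbb E_v|p_k(u,v)|^2}\,p_k(u,v),\qquad\zeta_{k-1}(y)=\mathbb E\,\eta_k(y-Y_k,v),$$
with $0/0=0$. Then $\mathbb E_v|\eta_k(u,v)|^2\le|\zeta_k(u)|^2$, and telescoping gives

$$\langle\zeta_L,\delta_L\rangle=\langle\zeta_0,\delta_0\rangle+\sum_{k=1}^L\langle\eta_k,e_k\rangle.\tag{11}$$

The variance $D_k(y)=\mathbb E|\eta_k(y-Y_k,v)-\zeta_{k-1}(y)|^2$ measures the energy lost in step $k$.

**Lemma B.1 (One step).** *Let $r=\kappa\sigma$, and let $A$ be Gaussian pooling at scale $\sigma$. Let $t$ be a random parameter and $Y=V(t)+w$, where $|V|\le2r$ and $w\sim\mathcal N(0,\sigma^2I)$ is independent of $t$. For square-integrable $\eta$, let $\zeta(y)$ and $D(y)$ be the mean and variance of $\eta(y-Y,t)$.*

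*Let $U>0$ and $U'(u)=\mathbb EU(u+Y)$. Suppose that, for some $K\ge1$,*
$$AU(z)\le KU'(u),\qquad U'(u)\le KU(z)\qquad\text{whenever }|z-u|\le3r.$$
*Then, for $0<\theta\le1/2$,*
$$\int U^\theta\big(|\zeta|^2+\tfrac12D\big)\le\Lambda\int U'^\theta\,\mathbb E_t|\eta|^2$$
*with $\Lambda=K^\theta$. If $\theta\le cK^{-3}\kappa^{-2}$, one may take $\Lambda=1$.*

*Proof.* Assume the right side is finite. Put $a=|\eta(u,t)|$ and $Z=AU(u+V)/U'(u)$, so that $0<Z\le K$ and $\mathbb E_tZ=1$. Changing variables and using Jensen's inequality in $w$,

$$\int U^\theta(|\zeta|^2+D)=\int\mathbb E[U(u+Y)^\theta a^2]\,du\le\int U'^\theta\,\mathbb E_t[Z^\theta a^2].\tag{12}$$

This proves the first claim and shows that $\int U^\theta D$ is finite.

For the second claim, Taylor's formula gives
$$Z^\theta\le1+\theta(Z-1)-\frac{\theta(Z-1)^2}{4K^2}.$$
Let $a_0=|\zeta(u)|$. From $a^2-a_0^2=2a(a-a_0)-(a-a_0)^2$ we get
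$$(Z-1)(a^2-a_0^2)\le\frac{(Z-1)^2a^2}{4K^2}+5K^2(a-a_0)^2.$$
Since $\mathbb E_t[(Z-1)a_0^2]=0$, it follows that

$$\mathbb E_t[Z^\theta a^2]\le\mathbb E_ta^2+5K^2\theta\,\mathbb E_t|\eta(u,t)-\zeta(u)|^2.\tag{13}$$

The event $|w|\le\sigma$ has probability $c$ and is independent of $t$. On this event, $U'(u)^\theta\le KU(u+sY)^\theta$ for $s\in[0,1]$, and
$$|\eta(u,t)-\zeta(u)|^2\le2|\eta(u,t)-\zeta(u+Y)|^2+18r^2\int_0^1|\nabla\zeta(u+sY)|^2ds.$$
By (9) and Jensen's inequality, $\sigma^2|\nabla\zeta|^2\le D$. Hence
$$\int U'^\theta\,\mathbb E_t|\eta(u,t)-\zeta(u)|^2\,du\le CK\kappa^2\int U^\theta D.$$
Insert this and (13) into (12). For $\theta\le cK^{-3}\kappa^{-2}$, the error is at most $\frac12\int U^\theta D$ and can be absorbed. ∎

Call $b$ *admissible* if $b=b'+b''$, where $\|b'\|_*\le c_0$ and $b''$ is $1/r_L$-Lipschitz. Put $b_k=m_kb$ and $\Gamma_k(y)=r_k^{-d}e^{-3|y|/r_k}$. For small $c_0=c_0(d)$, the John–Nirenberg inequality and the nested-ball estimate give, for $1\le k\le L$,

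$$\int\Gamma_k(y-u)e^{2|b(y)-b_k(u)|}dy\le C,\qquad|b_{k-1}(z)-b_k(u)|\le C\Big(1+\frac{|z-u|}{r_k}\Big).\tag{14}$$

Call $(\mu_k)$ a *Carleson sequence* if $0\le\mu_k\le1$ and $m_k\sum_{j\le k}\mu_j\le1$ for every $k$.

**Proposition B.2.** *Let $\theta=c_*/n$, with $c_*=c_*(d)$ small. For admissible $b$ and a Carleson sequence $(\mu_k)$,*
$$\max_{0\le k\le L}\int e^{\theta b_k}|\zeta_k|^2+\sum_{k=1}^L\int e^{\theta b_k}\big(D_k+\theta\mu_k|\zeta_{k-1}|^2\big)\le C\int e^{\theta b_L}|\zeta_L|^2.$$

*Proof.* *Construction of weights.* Let $v_k'$ be uniform in $B(0,r_k)$, with all random variables independent. For a small $\gamma=\gamma(d)$, define
$$U_0=e^{b_0},\qquad U_k(u)=\mathbb E\big[(e^{\gamma\mu_k}U_{k-1})(u+Y_k+v_k')\big].$$
Consider the walk $\xi_k=u$, $\xi_{j-1}=\xi_j+Y_j+v_j'$, and put $S_i=\sum_{j\le i}\mu_j(\xi_{j-1})$. Then $U_k(u)=\mathbb E\,e^{b_0(\xi_0)+\gamma S_k}$.

Each $\xi_j-u$ with $j<k$ is the independent sum of $v_k'$, a vector of length at most $4r_k$, and a Gaussian with covariance at most $2r_k^2I$. Its density is therefore at most $C\Gamma_k$. The same holds for $\xi_0+v_0'-u$. Covering space by balls of radius $r_k$ gives $\mathbb ES_k\le C$.

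Let $H$ be the supremum of $\mathbb Ee^{2\gamma S_k}$ over all starting pairs $(k,u)$. It is finite because $S_k\le L$. The identity
$$e^{2\gamma S_k}=1+\sum_{j\le k}\big(e^{2\gamma\mu_j(\xi_{j-1})}-1\big)e^{2\gamma S_{j-1}}$$
and the Markov property give $H\le1+C\gamma H$. Thus $H\le2$ for small $\gamma$.

By Jensen's inequality in $v_0'$ and (14), $\mathbb Ee^{2|b_0(\xi_0)-b_k(u)|}\le C$. Using Cauchy–Schwarz for the upper bound and Jensen for the lower bound, we obtain

$$ce^{b_k}\le U_k\le Ce^{b_k}.\tag{15}$$

*Iteration.* By (14) and (15), Lemma B.1 applies to $U=e^{\gamma\mu_k}U_{k-1}$ and $U'=U_k$, with $K=K(d)$. For fixed $z$, apply it with
$$t=(v,v_k'),\qquad V=v+v_k',\qquad\eta(u,t)=\eta_k(u+z+v_k',v).$$
The resulting mean and variance are $\zeta_{k-1}(\cdot+z)$ and $D_k(\cdot+z)$. Now average over $z=z_{k-1}:=v_1'+\dots+v_{k-1}'$. Writing $I_k=\mathbb E\int U_k(u)^\theta|\zeta_k(u+z_k)|^2du$, we obtain

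$$I_{k-1}+\mathbb E\int U_{k-1}(u)^\theta\Big(\tfrac12D_k(u+z_{k-1})+\gamma\theta\mu_k(u)|\zeta_{k-1}(u+z_{k-1})|^2\Big)du\le\Lambda I_k.\tag{16}$$

If $n=\kappa^2$, take $\Lambda=1$. Otherwise $n=N$, and we take $\Lambda=K^\theta$. In both cases $\Lambda^L\le C$.

Since $|z_{k-1}|\le r_k$, (14) and (15) show that the shifts change the weights by bounded factors. Iterating (16) therefore proves the claimed bounds for the maximum and for the terms $D_k$.

It remains to remove the shift in the terms containing $\mu_k$. If $n=N$, these terms are already bounded by the maximum, because $\theta L\le C$. If $n=\kappa^2$, use
$$|\zeta_{k-1}(u)|^2\le2|\zeta_{k-1}(u+z_{k-1})|^2+2\kappa^2\int_0^1D_k(u+sz_{k-1})\,ds,$$
which follows from $\sigma_{k-1}^2|\nabla\zeta_{k-1}|^2\le D_k$. Multiply by $\theta\mu_ke^{\theta b_k}$ and integrate. Since $\theta\kappa^2\mu_k\le1$, both resulting sums are controlled by (16). ∎

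## C. Proof of Lemma 3.1

**Energy estimate.** Non-expansiveness and (9) give
$$|f_k|^2+\sigma_{k-1}^2|\nabla f_k|^2\le\mathbb E|f_{k-1}(\cdot+Y_k)|^2.$$
Also $\mathbb E\omega(y-Y_k)\le(1+Cr_k/r_L)\omega(y)$, and these factors have bounded product. Therefore

$$\max_k\int\omega|f_k|^2+\sum_{k=1}^L\sigma_{k-1}^2\int\omega|\nabla f_k|^2\le C\int\omega|f_0|^2.\tag{17}$$

**Local estimates for the velocity.** For a matrix $T$, define
$$\alpha_k(u;T)=\big(\Gamma_k*|\nabla X-T|^{2d}(u)\big)^{1/(2d)},\qquad\beta_k(u)=\frac{|X(u)-\mathbb EX(u-Y_k)|}{r_k}.$$
Write $\alpha_k(u)=\alpha_k(u;0)$. Fix $u$ and let $\tilde X(y)=X(y)-X(u)-T(y-u)$. Morrey's inequality gives

$$|\tilde X(y)|\le Cr_k\alpha_k(u;T)e^{|y-u|/r_k}.\tag{18}$$

We claim that

$$\beta_k(u)^2+m_k\Big(\sum_{j\le k}\beta_j^2\Big)(u)\le C\alpha_k(u;T)^2.\tag{19}$$

Since $\mathbb EY_j=0$, we may replace $X$ by $\tilde X$ in $\beta_j$. The first term is then bounded by (18).

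For the second term, take a cutoff $\chi$ equal to one on $B(u,2r_k)$ and supported in $B(u,3r_k)$, with $|\nabla\chi|\le C/r_k$. We have
$$\sum_jr_j^{-2}|1-\mathbb Ee^{i\xi\cdot Y_j}|^2\le C\sum_jr_j^{-2}\min(1,r_j^4|\xi|^4)\le C|\xi|^2.$$
By Plancherel's theorem, $\chi\tilde X$ contributes at most $Cr_k^{-d}\|\nabla(\chi\tilde X)\|^2\le C\alpha_k(u;T)^2$. On $B(u,r_k)$, the contribution of $(1-\chi)\tilde X$ to $\beta_j$ is at most
$$C\frac{r_k}{r_j}\alpha_k(u;T)\,\mathbb E\big[e^{|Y_j|/r_k}\mathbf 1_{|Y_j|\ge r_k}\big]\le C\frac{r_j}{r_k}\alpha_k(u;T).$$
Summing the squares proves (19).

**Duality.** Differentiating a layer along $\partial_s-X\cdot\nabla$ and using non-expansiveness gives (10), with
$$e_k(u,v)=\mathbb E_w\big[(X(u+Y_k)-X(u))\cdot\nabla f_{k-1}(u+Y_k)\big].$$
Take any compactly supported $\zeta_L\in L^2$. For $k\ge2$, substitute $y=u+Y_k$, and split $\eta_k(y-Y_k,v)$ into its mean and its fluctuation. Cauchy–Schwarz and (18) yield
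$$|\langle\eta_k,e_k\rangle|\le C\int r_k|\nabla f_{k-1}|\big(\beta_k|\zeta_{k-1}|+\alpha_kD_k^{1/2}\big).$$

For $k=1$, integrate by parts:
$$e_1(u,v)=\mathbb E_w\Big[\Big(\frac{w\cdot(X(u+Y_1)-X(u))}{\sigma_0^2}-\operatorname{div}X(u+Y_1)\Big)x^s(u+Y_1)\Big].$$
For fixed $v$, the density of $Y_1$ is at most $C\kappa^d\Gamma_1$. Together with (18) and Hölder's inequality, this gives
$$|e_1(u,v)|^2\le C\kappa^2\alpha_1(u)^2\,\mathbb E_w|x^s(u+Y_1)|^2.$$

Since $\delta_0=0$, (11) and (17) now imply

$$|\langle\zeta_L,\delta_L\rangle|^2\le C\kappa^2\,\mathcal E\int\omega|x^s|^2,\tag{20}$$

where
$$\mathcal E=\int\omega^{-1}\Big(\alpha_1^2|\zeta_1|^2+\sum_{k=2}^L\big(\alpha_k^2D_k+\beta_k^2|\zeta_{k-1}|^2\big)\Big).$$

**Part (a).** With $T=m_k\nabla X(u)$, the John–Nirenberg inequality gives $\alpha_k(u;T)\le C\varepsilon$. Thus $\alpha_k\le C(\varepsilon+m_k|\nabla X|)$, and $\mu_k=c\beta_k^2/\varepsilon^2$ is a Carleson sequence by (19).

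The function
$$b=\frac{c_0}{2\varepsilon}|\nabla X|-\frac1\theta\log\omega$$
is admissible, and
$$\omega^{-1}\alpha_k^2\le C\varepsilon^2\theta^{-2}e^{\theta b_k},\qquad\omega^{-1}\beta_k^2\le C\varepsilon^2\mu_ke^{\theta b_k}.$$
Proposition B.2 gives
$$\mathcal E\le Cn^2\varepsilon^2\int\omega^{-1}e^{m_L|\nabla X|/(n\varepsilon)}|\zeta_L|^2.$$
Taking the supremum over $\zeta_L$ in (20) proves (a).

**Part (b).** Take $\omega=1$ and any $\varepsilon>[\nabla X]_q$. Put
$$g=1+|\nabla X/\varepsilon|^q,\qquad b=c_2\log\mathcal Mg.$$
For small $c_2=c_2(d)$, this $b$ is admissible. Since $m_Lg\le2$, the weak-type inequality gives $b_L\le C$.

Suppose $q\ge\max(2d,2/(c_2\theta))$, which holds when $q\ge C\kappa^2$. For $j\le k$ and $y\in B(u,r_k)$,
$$\alpha_k(u)^2\le C\varepsilon^2\inf_{B(u,2r_k)}(\mathcal Mg)^{2/q}\le C\varepsilon^2e^{\theta b_j(y)}.$$
By (19) with $T=0$, the functions $\mu_k=c\varepsilon^{-2}e^{-\theta b_k}\beta_k^2$ form a Carleson sequence. Proposition B.2 gives $\mathcal E\le C\varepsilon^2\theta^{-1}\|\zeta_L\|^2\le C\kappa^2\varepsilon^2\|\zeta_L\|^2$. Now (20) proves (b). ∎

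## D. Proof of Theorem 3.3

Write $\varepsilon=\varepsilon(\phi)$ and $B_r=B(0,r)$. If $\varepsilon=0$, then $\phi$ is rigid and (2) applies. The left side of (8) is always at most $C\|x\|$. We may therefore assume $0<\kappa n\varepsilon\le c$.

We first replace $\phi$, outside a small or distant set, by a map covered by Lemma 3.1.

**Lemma D.1.** *Suppose $\phi(0)=0$ and the mean of $|\nabla\phi-I|$ over $B_\ell$ is at most $C\varepsilon$. Then there are $\psi=\mathrm{id}-\tau$ and $b'\ge0$ such that:*

1. *$\|\nabla\tau\|_\infty\le1/2$, $\|\nabla\tau\|_*\le C\varepsilon$, $|\tau(0)|\le C\ell$, and the mean of $|\nabla\tau|$ over $B_\ell$ is at most $C\varepsilon$;*
2. *$\|b'\|_*\le c_0$, and the mean of $b'$ over $B_\ell$ is at most $C$;*
3. *$\psi(u)=\phi(u)$ unless $b'(u)\ge c/\varepsilon$ or $|u|>\ell/\varepsilon$.*

*Proof.* *Large scales.* Rigidity supplies a rotation $R_j$ for each ball $B_{2^j\ell/\varepsilon}$, $j\ge0$. These satisfy $|R_{j+1}-R_j|\le C\varepsilon$ and $|R_0-I|\le C\varepsilon\log(1/\varepsilon)$. Interpolate them by rotations $R(r)$, with $R(r)=R_0$ for $r\le\ell/\varepsilon$ and $|R'(r)|\le C\varepsilon/r$. Set
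$$\tilde\phi(u)=R_0R(|u|)^{-1}\phi(u).$$
Since $|\phi(u)|\le2|u|$, we have $\nabla\tilde\phi=R_0R(|u|)^{-1}\nabla\phi+O(\varepsilon)$. Thus $\varepsilon(\tilde\phi)\le C\varepsilon$. Summing over dyadic annuli shows that the mean of $|\nabla\tilde\phi-I|$ over $B_r$ is at most $C\varepsilon\log(1/\varepsilon)$ for every $r\ge\ell$.

*Small scales.* Let $g=\mathcal M|\nabla\tilde\phi-I|$, so that $\|g\|_*\le C\varepsilon$. Let $F$ be the closed set $\{g\le c_3\}$, where $c_3=c_3(d)$ is small. For small $\varepsilon$, the preceding mean bound and the weak-type inequality give $g\le c_3/2$ on at least half of $B_\ell$. Hence $b'=c(g-c_3/2)_+/\varepsilon$ satisfies property 2 and is at least $c/\varepsilon$ off $F$.

Let $\rho=\operatorname{dist}(\cdot,F)$, let $z$ be uniform in $B_1$, and define
$$\psi(u)=\mathbb E\,\tilde\phi(u+\rho(u)z).$$
This map is Lipschitz and equals $\tilde\phi$ on $F$, which proves property 3. Almost everywhere on $F$, its gradient is $\nabla\tilde\phi$. Off $F$,
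$$\nabla\psi=\mathbb E\nabla\tilde\phi(u+\rho z)+\mathbb E[\nabla\tilde\phi(u+\rho z)z]\otimes\nabla\rho.$$

By rigidity on $B(u,\rho)$ and $\mathbb Ez=0$, the second term is $O(\varepsilon)$ and the first is within $C\varepsilon$ of a rotation. The first term is also within $Cc_3$ of $I$, because the closed ball meets $F$. Thus $\|\nabla\tau\|_\infty\le1/2$ and $\varepsilon(\psi)\le C\varepsilon$, whence $\|\nabla\tau\|_*\le C\varepsilon$.

The remaining claims in property 1 follow from this BMO bound, because $\psi$ and $\phi$ agree, with their gradients, on at least half of $B_\ell$. ∎

It suffices to prove, for every $a\in\mathbb R^d$, that

$$\int_{B(a,\ell)}|\Psi_N(x\circ\phi)-(\Psi_Nx)\circ\phi|^2\le C(\kappa n\varepsilon)^2\int e^{-c|u-a|/\ell}|x\circ\phi|^2\,du.\tag{21}$$

Integration over $a$ then gives (8).

By (2), replacing $(\phi,x)$ with $(g^{-1}\circ\phi,x\circ g)$ for a rigid motion $g$ leaves (21) unchanged. By translation and rigidity, we may thus assume that $a=0$ and that Lemma D.1 applies.

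Fix an orientation and write $\Phi=\Phi_N(\cdot)(\cdot,R)$. Put $\mathcal I=\int e^{-c|u|/\ell}|x|^2$, with $c$ small. All maps below are uniformly bi-Lipschitz and move the origin by $O(\ell)$. The weighted integrals of the deformed signals are therefore at most $C\mathcal I$. We split the defect into three terms and bound their squared norms on $B_\ell$.

**The term $\Phi(x\circ\psi)-(\Phi x)\circ\psi$.** Property 1, (5) and the nested-ball estimate give
$$m_L|\nabla X|\le C\varepsilon\log(C\ell/r_L)\le Cn\varepsilon\quad\text{on }B_{C\ell}.$$
Lemma 3.1(a), with $\omega=e^{-|u|/\ell}$, and (4) give the bound $C(\kappa n\varepsilon)^2\mathcal I$.

**The term $\Phi(x\circ\phi)-\Phi(x\circ\psi)$.** Now let $\delta_k$ denote the difference of the two sequences of feature maps. It satisfies (10) with $e_k=0$. Take $\zeta_L$ of norm one supported in $B_\ell$, and put $b=b'+|u|/r_L$. By property 2, $\theta b_L\le C$ on $B_\ell$.

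For fixed $v$, the density bound for $Y_1$, Jensen's inequality and (14) give
$$\mathbb E_we^{\theta b(u+Y_1)}\le(C\kappa^d)^\theta e^{\theta b_1(u)}.$$
Since $\theta\le1/d$, Proposition B.2 yields
$$\int e^{\theta b}|\zeta_0|^2\le C\kappa\int e^{\theta b_1}|\zeta_1|^2\le C\kappa.$$
Where $\delta_0\ne0$, property 3 gives $\theta b\ge c/(n\varepsilon)+|u|/(2\ell)$. Hence, by (11),
$$|\langle\zeta_L,\delta_L\rangle|^2=|\langle\zeta_0,\delta_0\rangle|^2\le C\kappa e^{-c/(n\varepsilon)}\mathcal I\le C(\kappa n\varepsilon)^2\mathcal I.$$
Taking the supremum over $\zeta_L$ gives the required bound.

**The term $(\Phi x)\circ\psi-(\Phi x)\circ\phi$.** By properties 2 and 3 and the John–Nirenberg inequality, this term vanishes on $B_\ell$ outside a set of measure $Ce^{-c/\varepsilon}\ell^d$. On $B_{C\ell}$, (17) gives
$$|\Phi x|^2\le A_N|f_N|^2\le C\sigma_N^{-d}\mathcal I.$$
Since $\ell/\sigma_N\le C\kappa n\le C/\varepsilon$, the contribution is at most $Ce^{-c/\varepsilon}\varepsilon^{-d}\mathcal I\le C\varepsilon^2\mathcal I$.

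Adding the three bounds, averaging over $R$, and changing variables in $\mathcal I$ proves (21). ∎
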